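\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tin}{\mathring{\mathcal T}}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1.}}

\begin{document}

\title[Estimating an age dependent division rate: a short proof]{A short proof of the rate of convergence for the estimation of an age dependent division rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoffmann and Olivier obtained a rate of convergence, uniform over H\"older balls, for a kernel estimator of the division rate of a supercritical Bellman--Harris process observed up to time $T$. We give a short, self-contained proof for the same estimator. One orthogonality argument shows that the number of births solves a renewal equation with a small noise, and a contraction gives its asymptotics. The random bandwidth is then removed by a Lipschitz bound. The proof needs no many-to-one formula, renewal theorem or chaining, and treats all regimes at once. It covers every smoothness $\beta>0$ and improves the rate when convergence to equilibrium is slow. We also give a brief proof of the companion minimax lower bound.
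\end{abstract}

\maketitle

\section{\textsc{Introduction}}

\subsection{Motivation}

In the simplest age structured model of cell division, a cell of age $x$ splits at rate $B(x)$ into a random number of cells of age zero. The mean population follows the renewal equation (Perthame~\cite{P}), and the population itself is a Bellman--Harris process (Harris~\cite{H}). Recovering $B$ from one growing colony is a basic calibration problem; see the survey of Doumic and Hoffmann~\cite{DH}. Its nonparametric version was treated by Hoffmann and Olivier~\cite{HO}. The aim of this note is to simplify the proof of their main theorem.

\subsection{Objectives and results}

\subsubsection*{Observation scheme}
The whole population is observed over $[0,T]$. Short lifetimes are over-represented, and the cells alive at $T$ are censored. The sample size is random and of order $e^{\lambda T}$, where the Malthus parameter $\lambda$ depends on $B$. The estimator of~\cite{HO} therefore uses an estimate of $\lambda$ twice: to reweight the data and to choose the bandwidth.

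\subsubsection*{Main results}
Theorem~\ref{thm:upper} recovers and sharpens the upper bound \cite[Theorem~7]{HO}; the two statements are compared in Section~\ref{sec:discussion}. The original proof uses many-to-one formulae for individuals, forks and lineages, a coupling for a tagged particle, and a uniform key renewal theorem. It handles the bandwidth by Kolmogorov's continuity criterion, in three separate regimes. We know of no other proof. We replace these tools by three observations.
\begin{itemize}
\item[{\bf 1)}] A sum over the dead cells is a convolution of the birth count $N$, plus a sum of orthogonal terms (Lemma~\ref{lem:orth}). So only $N$ has to be studied.
\item[{\bf 2)}] Apart from the ancestor, $N$ is itself such a sum, so it solves a renewal equation with noise. Subtracting a multiple of the integrated equation turns it into a contraction (Theorem~\ref{thm:N}).
\item[{\bf 3)}] The relative error on the bandwidth is smaller than the target rate. A pointwise Lipschitz bound therefore removes all the estimated parameters together.
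\end{itemize}
For completeness, Theorem~\ref{thm:lower} gives the lower bound \cite[Theorem~8]{HO}. We keep the two-point method of~\cite{HO}, with an elementary likelihood.

The first two observations adapt known ideas. Centring each individual's contribution is classical; see Asmussen and Keiding~\cite{AsK}, Jagers and Nerman~\cite{JN}, and Iksanov, Kolesko and Meiners~\cite{IKM}. Janson~\cite[Section~3]{J} writes a noisy renewal equation for the births in the lattice case and analyses it spectrally. The limit theorems of~\cite{IKM,J} are finer than our bounds, but concern a fixed law and a fixed test function, whereas we need uniformity in both. Subtracting a conserved quantity to gain a contraction comes from the deterministic theory (Gwiazda and Perthame~\cite{GP}, \cite[Chapter~3]{P}). It is an analytic form of Doeblin's argument, used by Gabriel~\cite{G} and in the coupling of \cite[Proposition~12]{HO}. We also compare the estimator of $\lambda$ with an occurrence/exposure ratio as in Athreya and Keiding~\cite{AtK}, and use a uniform version of the classical fixed point argument for the positivity of the limit~\cite{H}. No result of these works is assumed below.

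\subsubsection*{Organisation of the paper}
Section~\ref{sec:proba} states the probabilistic estimates and Section~\ref{sec:stat} the statistical ones. Section~\ref{sec:proofs} contains the proofs. The appendix deals with bounded values of $T$, which play no role in the asymptotics.

\section{\textsc{Convergence of the biased empirical measure}}\label{sec:proba}

\subsection{The marked tree}

Let $\mathcal U$ be the set of finite words on $\{1,2,\ldots\}$. Each $u\in\mathcal U$ carries a mark $(\zeta_u,\nu_u)$, its lifetime and its number of children. The marks are independent copies of a pair $(\zeta,\nu)$ with independent components, and $\zeta$ has survival function and density
$$\overline F(y)=\exp\Big(-\int_0^yB\Big),\qquad f(y)=B(y)\overline F(y).$$
The law of $\nu$ is fixed throughout, and $m=\E[\nu]$.

\begin{assumption}
We have $\nu\ge2$ almost surely and $\E[\nu^2]<\infty$.
\end{assumption}

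The tree $\mathcal T$ contains the empty word $\varnothing$, and $uj\in\mathcal T$ if and only if $u\in\mathcal T$ and $j\le\nu_u$. The birth time $b_u$ is the sum of the lifetimes of the strict ancestors of $u$. The cells born, dead and alive at time $t$ form the sets
$$\mathcal T_t=\{u\in\mathcal T:b_u\le t\},\quad \Tin_t=\{u\in\mathcal T:b_u+\zeta_u\le t\},\quad\partial\mathcal T_t=\mathcal T_t\setminus\Tin_t.$$
Put $N(t)=|\mathcal T_t|$, so that $N(t)=0$ for $t<0$. For a function $g$ of the mark, set
$$S_t(g)=\sum_{u\in\Tin_t}g(\zeta_u,\nu_u),\qquad\mathcal E^T(g)=\frac{S_T(g)}{S_T(1)},$$
with $0/0=0$. We identify $g$ with the random variable $g(\zeta,\nu)$ and write $\|\cdot\|_p$ for the norm of $L^p(\PP)$. A function of one variable $y$ is always evaluated at the lifetime.

\subsection{The limiting objects}

The Malthus parameter $\lambda=\lambda_B>0$ is defined by $m\,\E[e^{-\lambda\zeta}]=1$. The biased lifetime has density, tail and hazard rate
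$$q(y)=me^{-\lambda y}f(y),\qquad\overline Q(y)=\int_y^\infty q,\qquad H=q/\overline Q.$$
As in~\cite{HO}, the speed of convergence to equilibrium is measured by $\rho=\rho_B=\inf H$. The limit of $\mathcal E^T(g)$ will be
$$\mathcal E_B(g)=m\,\E\big[e^{-\lambda\zeta}g(\zeta,\nu)\big].$$

\subsection{Convergence results}

\subsubsection*{Notation}
Fix $b>0$ and $C\ge1$, and let $\mathcal B$ be the class of measurable $B$ with $b\le B\le Cb$ on $[0,\infty)$. Fix also $a\in(0,1)$ and put
$$\gamma=\min\{a\rho,\lambda/2\}.$$
The constants implied by $\lesssim$ never depend on $B$, on time or on the test function. We write $X_T=\OP(r_T)$ if
$$\lim_{M\to\infty}\limsup_{T\to\infty}\sup_B\PP(|X_T|>Mr_T)=0.$$
Unless stated otherwise, $B$ ranges over $\mathcal B$.

\begin{thm}[Growth of the tree]\label{thm:N}
For each $B\in\mathcal B$ there is a random variable $W\ge0$ such that
\begin{equation}\label{eq:N}
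\E\big|e^{-\lambda t}N(t)-W\big|\lesssim e^{-\gamma t},\qquad t\in\R.
\end{equation}
Moreover $\E[W]\lesssim1$, and $\sup_B\PP(W\le\varepsilon)\to0$ as $\varepsilon\to0$.
\end{thm}

\begin{thm}[Sums over the dead cells]\label{thm:S}
Let $v_t(g)=e^{-\lambda t/2}\|g\|_2+e^{-\gamma t}\|g\|_1$. For square integrable $g$ and $t\ge0$,
\begin{equation}\label{eq:S}
\E\big|e^{-\lambda t}S_t(g)-m^{-1}W\mathcal E_B(g)\big|\lesssim v_t(g).
\end{equation}
Furthermore $\mathcal E^T(g)=\mathcal E_B(g)+\OP(v_T(g))$, where the deterministic function $g$ may depend on $T$ and $B$.
\end{thm}

The slow factor $e^{-\gamma t}$ multiplies only $\|g\|_1$, which stays bounded when $g$ approximates a Dirac mass. This is why we can afford $a<1$ and need not distinguish regimes.

\section{\textsc{Statistical estimation}}\label{sec:stat}

\subsection{The estimation procedure}

All the estimators are those of~\cite{HO}.

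\subsubsection*{Estimation of $m$ and $\lambda$}
When $\Tin_T$ is not empty, let $\widehat m_T=\mathcal E^T(\nu)$ and
\begin{equation}\label{eq:lambdahat}
\frac1{\widehat\lambda_T}=\frac{\mathcal E^T(\zeta)}{\widehat m_T-1}+\frac1{|\partial\mathcal T_T|}\sum_{u\in\partial\mathcal T_T}(T-b_u).
\end{equation}
Their values when $\Tin_T$ is empty are immaterial.

\begin{prop}\label{prop:param}
Both $\widehat m_T-m$ and $\widehat\lambda_T-\lambda$ are $\OP(e^{-\gamma T})$.
\end{prop}

\subsubsection*{The kernel estimator and function spaces}
Fix $\beta>0$, and let $\ell$ be the largest integer strictly less than $\beta$.

\begin{assumption}\label{ass:K}
The kernel $K:\R\to\R$ is Lipschitz and compactly supported, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $1\le j\le\ell$.
\end{assumption}

With $K_h(z)=h^{-1}K(z/h)$ and $\widehat h_T=\exp(-\widehat\lambda_TT/(2\beta+1))$, define
$$\widehat B_T(x)=\frac{\mathcal E^T\big(\widehat m_T^{-1}e^{\widehat\lambda_T\,\cdot}\,K_{\widehat h_T}(x-\cdot)\big)}{1-\mathcal E^T\big(\widehat m_T^{-1}e^{\widehat\lambda_T\,\cdot}\,\one_{[0,x]}\big)}.$$
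We set $\widehat B_T(x)=0$ if $\Tin_T$ is empty or the denominator vanishes.

Let $\mathcal D\subset(0,\infty)$ be a compact interval with non-empty interior. The H\"older ball $\mathcal H^\beta_{\mathcal D}(L)$ consists of the functions $B$ that are $\ell$ times differentiable on $\mathcal D$ and satisfy
$$\sup_{\mathcal D}|B|+\sup_{y\ne z\in\mathcal D}\frac{|B^{(\ell)}(y)-B^{(\ell)}(z)|}{|y-z|^{\beta-\ell}}\le L.$$

\subsection{Convergence results for $\widehat B_T(x)$}

Following~\cite{HO}, a family $(X_T)$ is called $\mathcal G$-tight if $\sup_{T>0,\,B\in\mathcal G}\PP(|X_T|\ge M)\to0$ as $M\to\infty$. The rate of Hoffmann and Olivier is
$$w_T(B)=\max\{1,T\}^{\one_{\{\lambda=2\rho\}}}\exp\Big(-\min\{\lambda,2\rho\}\frac{\beta-(\lambda/\rho-1)_+/2}{2\beta+1}\,T\Big).$$

\begin{thm}[Upper rate of convergence]\label{thm:upper}
Let $\beta,L>0$ and $\theta\in(0,1)$, and let $K$ satisfy Assumption~\ref{ass:K}. Let $x\in\mathcal D$; if $x$ is an endpoint, suppose that $x-h\operatorname{supp}K\subset\mathcal D$ for small $h>0$. Put
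$$r_T(B)=e^{-\lambda\frac{\beta}{2\beta+1}T}+e^{-\theta\rho T}.$$
Then $r_T(B)^{-1}\big(\widehat B_T(x)-B(x)\big)$ is $\mathcal B\cap\mathcal H^\beta_{\mathcal D}(L)$-tight. In particular, so is $w_T(B)^{-1}\big(\widehat B_T(x)-B(x)\big)$.
\end{thm}

The last assertion follows by taking $\theta=2\beta/(2\beta+1)$, for which
\begin{equation}\label{eq:compare}
\tfrac12r_T(B)\le\exp\Big(-\min\{\lambda,2\rho\}\frac{\beta}{2\beta+1}T\Big)\le w_T(B).
\end{equation}

\begin{thm}[Lower rate of convergence]\label{thm:lower}
Let $C>1$, $L>b$, $\beta>0$ and $x\in\mathcal D$. There is $c>0$ such that, for every $T>0$ and every estimator $\widetilde B_T$ based on the observation up to time $T$,
$$\sup_B\PP\Big(e^{\lambda_B\frac\beta{2\beta+1}T}\big|\widetilde B_T-B(x)\big|\ge c\Big)\ge\frac14,$$
where $B$ ranges over the elements of $\mathcal B\cap\mathcal H^\beta_{\mathcal D}(L)$ with $\lambda_B\le\rho_B$.
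\end{thm}

\subsection{Discussion of the results}\label{sec:discussion}

\subsubsection*{The hypotheses}
Theorem~7 of~\cite{HO} requires $\beta\ge1/2$, which we do not. Our statements also make explicit four points that are left implicit there.
\begin{itemize}
\item[(i)] The kernel in~\cite{HO} is called differentiable, and the proof applies to it Proposition~17 and Lemma~18 of that paper, which require a bounded derivative. We read the hypothesis in the same way, so it implies Assumption~\ref{ass:K}. Neither proof covers unbounded derivatives.
\item[(ii)] At an endpoint of $\mathcal D$, a condition on $K$ is necessary. Indeed $B$ may jump there, and \eqref{eq:expansion} below shows that a symmetric kernel is then inconsistent.
\item[(iii)] In $w_T(B)$ we write $\max\{1,T\}$ instead of $T$. A rate cannot vanish as $T\to0$, since $\widehat B_T(x)=0$ until the first division.
\item[(iv)] If $C=1$ or $L\le b$, then $B(x)$ is known or the class is empty, so no lower bound can hold.
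\end{itemize}

\subsubsection*{The rate}
For $\rho\ge\lambda$ we recover the optimal rate $e^{-\lambda\beta T/(2\beta+1)}$. For $\rho<\lambda$, the middle term of \eqref{eq:compare} is exponentially smaller than $w_T(B)$. It is the rate that \cite[Section~3.3]{HO} describes as expected but does not reach. In particular, the optimal rate persists for $\rho\ge\lambda/2$. By \eqref{eq:ratio} below, it holds on all of $\mathcal B\cap\mathcal H^\beta_{\mathcal D}(L)$ when $C<\frac m{m-1}(2+\frac1\beta)$. We do not claim optimality when the term $e^{-\theta\rho T}$ dominates.

\section{\textsc{Proofs}}\label{sec:proofs}

\subsection{Preliminaries}

Given $\zeta>y$, the residual lifetime $\zeta-y$ lies stochastically between exponential variables of rates $Cb$ and $b$. Hence
$$\frac b{b+\lambda}\le\E\big[e^{-\lambda(\zeta-y)}\,\big|\,\zeta>y\big]=\frac{B(y)}{H(y)}\le\frac{Cb}{Cb+\lambda}.$$
At $y=0$ the expectation equals $1/m$. It follows that
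\begin{equation}\label{eq:bounds}
(m-1)b\le\lambda\le(m-1)Cb,\qquad b+\lambda/C\le H\le C(b+\lambda),
\end{equation}
and in particular
\begin{equation}\label{eq:ratio}
\rho\ge\frac m{(m-1)C}\,\lambda.
\end{equation}
Thus $\lambda$, $\rho$, $\gamma$ and $\mu=\int_0^\infty\overline Q=\int_0^\infty q/H$ are bounded away from $0$ and $\infty$, uniformly over $\mathcal B$.

We write $\varphi*\psi(t)=\int_0^\infty\varphi(y)\psi(t-y)\,dy$, and extend $f$, $q$ and $\overline Q$ by zero on $(-\infty,0)$.

\begin{lem}\label{lem:orth}
Let $t\ge0$. Then $\E[N(t)]\lesssim e^{\lambda t}$. For square integrable $g$, with $\bar g(y)=\E[g(y,\nu)]$, we have
$$S_t(g)=(\bar gf)*N(t)+R_t(g),\qquad\E[R_t(g)]=0,\quad\|R_t(g)\|_2\lesssim e^{\lambda t/2}\|g\|_2.$$
\end{lem}

\begin{proof}
The births of generation $n\ge1$ have intensity $m^nf^{*n}(s)=e^{\lambda s}q^{*n}(s)$. Since $q\lesssim\overline Q$ by \eqref{eq:bounds},
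$$\sum_{n\ge1}q^{*n}(s)\lesssim\sum_{n\ge0}q^{*n}*\overline Q(s)\le1.$$
Indeed, the $n$th term of the last sum is the probability that a renewal process with step density $q$ has exactly $n$ points in $(0,s]$. Hence $\E[N(t)]\lesssim1+\int_0^te^{\lambda s}ds\lesssim e^{\lambda t}$.

Next, $S_t(g)-(\bar gf)*N(t)=\sum_{u\in\mathcal U}\xi_u$, where
$$\xi_u=\one_{\{u\in\mathcal T_t\}}\Big(g(\zeta_u,\nu_u)\one_{\{\zeta_u\le t-b_u\}}-\int_0^{t-b_u}\bar gf\Big).$$
Condition on all the marks except that of $u$. This fixes $b_u$, the event $\{u\in\mathcal T_t\}$, and every $\xi_v$ with $v\ne u$ of the same or an earlier generation. It leaves $\xi_u$ centred, with variance at most $\one_{\{u\in\mathcal T_t\}}\|g\|_2^2$. So the $\xi_u$ are centred and orthogonal, and $\|R_t(g)\|_2^2\le\E[N(t)]\,\|g\|_2^2$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:N} and~\ref{thm:S}}

Put $Y(t)=e^{-\lambda t}N(t)$ for $t\in\R$.

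\begin{proof}[Proof of Theorem~\ref{thm:N}]
{\it Step 1.} For $t\ge0$ we have $N(t)=1+S_t(\nu)$. Lemma~\ref{lem:orth} therefore gives
\begin{equation}\label{eq:renewal}
Y(t)=q*Y(t)+\eta(t),\qquad\E[\eta(t)]=e^{-\lambda t},\quad\|\eta(t)\|_2\lesssim e^{-\lambda t/2},
\end{equation}
where $\eta(t)=e^{-\lambda t}(1+R_t(\nu))$. Integrating this equation over $[0,t]$ yields
\begin{equation}\label{eq:integrated}
\overline Q*Y(t)=\int_0^t\eta.
\end{equation}
Define $W=\mu^{-1}\int_0^\infty\eta$. Then $\E[W]=1/(\lambda\mu)$ and $\|W\|_2\lesssim1$.

\step{2} Let $\Delta(t)=Y(t)-W$ for $t\in\R$. For $t\ge0$, equations \eqref{eq:renewal} and \eqref{eq:integrated} become $\Delta(t)=q*\Delta(t)+\eta(t)$ and $\overline Q*\Delta(t)=-\int_t^\infty\eta$. Consequently
\begin{equation}\label{eq:key}
\Delta(t)=(q-\rho\overline Q)*\Delta(t)+\eta(t)-\rho\int_t^\infty\eta,\qquad t\ge0.
\end{equation}
By the definition of $\rho$, we have $q-\rho\overline Q\ge0$ and $\overline Q(y)\le e^{-\rho y}$. An integration by parts gives
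$$\kappa:=\int_0^\infty e^{\gamma y}(q-\rho\overline Q)(y)\,dy=1-(\rho-\gamma)\int_0^\infty e^{\gamma y}\,\overline Q(y)\,dy\le1-(1-a)\rho\mu.$$
Let $\Phi=\sup_{t\le T}e^{\gamma t}\,\E|\Delta(t)|$, which is finite by Lemma~\ref{lem:orth}. Using \eqref{eq:key} and $\gamma\le\lambda/2$ for $t\ge0$, and $\Delta(t)=-W$ for $t<0$, we obtain $\Phi\le\kappa\Phi+c$ with $c$ independent of $T$ and $B$. Hence $\Phi\le c/((1-a)\rho\mu)\lesssim1$. This proves \eqref{eq:N}, and shows that $W\ge0$.

\step{3} Let $\pi=\lim_{\varepsilon\downarrow0}\sup_B\PP(W\le\varepsilon)$. The Paley--Zygmund inequality $\PP(W>\E[W]/2)\ge\E[W]^2/(4\E[W^2])$ and Step~1 show that $\pi<1$.

The subtrees of the first two children of the ancestor provide independent copies $(N_i,W_i)$, $i=1,2$, of $(N,W)$, independent of $\zeta_\varnothing$. Since $N(t)\ge N_i(t-\zeta_\varnothing)$, letting $t\to\infty$ gives $W\ge e^{-\lambda\zeta_\varnothing}\max\{W_1,W_2\}$. Thus, for $0<\varepsilon<1$,
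$$\PP(W\le\varepsilon^2)\le\PP(e^{-\lambda\zeta}\le\varepsilon)+\PP(W\le\varepsilon)^2\le\varepsilon^{b/\lambda}+\PP(W\le\varepsilon)^2.$$
Therefore $\pi\le\pi^2$, and $\pi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
By Lemma~\ref{lem:orth},
$$e^{-\lambda t}S_t(g)-m^{-1}W\mathcal E_B(g)=\int_0^\infty\bar g(y)f(y)e^{-\lambda y}\Delta(t-y)\,dy+e^{-\lambda t}R_t(g).$$
Since $e^{-\lambda y}\,\E|\Delta(t-y)|\lesssim e^{-\gamma t}$ by \eqref{eq:N}, this proves \eqref{eq:S}.

Taking $g=1$ and using the last assertion of Theorem~\ref{thm:N}, we get $e^{\lambda T}/S_T(1)=\OP(1)$. In particular, $\Tin_T$ is non-empty with probability tending to one uniformly. It remains to apply \eqref{eq:S} to $g_0=g-\mathcal E_B(g)$, which satisfies $\mathcal E_B(g_0)=0$ and $v_T(g_0)\le(1+m)v_T(g)$, and to divide by $e^{-\lambda T}S_T(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:param}}

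For $\widehat m_T$, apply Theorem~\ref{thm:S} with $g=\nu$. For $\widehat\lambda_T$, let
$$Z_t=|\partial\mathcal T_t|=1+S_t(\nu-1),\qquad A_T=\int_0^TZ_t\,dt=S_T(\zeta)+\sum_{u\in\partial\mathcal T_T}(T-b_u).$$
Both expressions for $A_T$ give the total time lived before $T$. The first term on the right of \eqref{eq:lambdahat} equals $S_T(\zeta)/(Z_T-1)$, so that
$$Z_T-1\le\widehat\lambda_TA_T\le Z_T.$$
With $W'=(1-1/m)W$, estimate \eqref{eq:S} gives $\E|Z_t-W'e^{\lambda t}|\lesssim e^{(\lambda-\gamma)t}$. Integrating in $t$ gives $\E|\lambda A_T-W'e^{\lambda T}|\lesssim e^{(\lambda-\gamma)T}$. Hence $e^{\lambda T}/A_T=\OP(1)$ by Theorem~\ref{thm:N}, and
$$|\widehat\lambda_T-\lambda|\le\frac{1+|Z_T-\lambda A_T|}{A_T}=\OP(e^{-\gamma T}),$$
as required. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $a\in(\theta,1)$, so that $Te^{-\gamma T}\lesssim r_T=r_T(B)$. Let $h=e^{-\lambda T/(2\beta+1)}$ and $s=h/\widehat h_T=e^{(\widehat\lambda_T-\lambda)T/(2\beta+1)}$. By Proposition~\ref{prop:param},
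$$\delta_T:=|\widehat m_T-m|+|\widehat\lambda_T-\lambda|+|s-1|=\OP(Te^{-\gamma T})=\OP(r_T).$$
Both $h$ and $r_T$ tend to zero uniformly over $\mathcal B$.

\step{1} We first use the true parameters. Take $c$ with $\operatorname{supp}K\subset[-c,c]$ and define, for $y\ge0$,
\begin{gather*}
g(y)=m^{-1}e^{\lambda y}K_h(x-y),\qquad k(y)=m^{-1}e^{\lambda y}\one_{\{y\le x\}},\\
J(y)=h^{-1}\one_{\{|x-y|\le2ch\}}.
\end{gather*}
Since $f\le Cb$, each of these functions has $\|\cdot\|_1\lesssim1$ and $\|\cdot\|_2\lesssim h^{-1/2}$. As $e^{-\lambda T/2}h^{-1/2}=h^\beta\le r_T$, Theorem~\ref{thm:S} gives
$$\mathcal E^T(g)=\mathcal E_B(g)+\OP(r_T),\quad\mathcal E^T(k)=\mathcal E_B(k)+\OP(r_T),\quad\mathcal E^T(J)=\OP(1).$$

\step{2} Define $\widehat g$ and $\widehat k$ like $g$ and $k$, with $(\widehat m_T,\widehat\lambda_T,\widehat h_T)$ in place of $(m,\lambda,h)$. Work on the event $\{\delta_T\le1/2\}$, whose probability tends to one uniformly. As $K$ is bounded and Lipschitz, we have, with $z=(x-y)/h$,
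$$|K_{\widehat h_T}(x-y)-K_h(x-y)|=h^{-1}|sK(sz)-K(z)|\lesssim\delta_TJ(y).$$
Also $|\widehat m_T^{-1}e^{\widehat\lambda_Ty}-m^{-1}e^{\lambda y}|\lesssim\delta_T$ on $[0,x+2c]$, which contains all the supports. Hence $|\widehat g-g|\lesssim\delta_TJ$ and $|\widehat k-k|\lesssim\delta_T$ pointwise, and
$$|\mathcal E^T(\widehat g-g)|+|\mathcal E^T(\widehat k-k)|\lesssim\delta_T\big(\mathcal E^T(J)+1\big)=\OP(r_T).$$
By Step~1, the numerator and denominator of $\widehat B_T(x)$ therefore satisfy
\begin{equation}\label{eq:expansion}
\begin{aligned}
\mathcal E^T(\widehat g)&=\int_0^\infty K_h(x-y)f(y)\,dy+\OP(r_T),\\
1-\mathcal E^T(\widehat k)&=\overline F(x)+\OP(r_T).
\end{aligned}
\end{equation}

\step{3} Now let $B\in\mathcal B\cap\mathcal H^\beta_{\mathcal D}(L)$. The bias is bounded in the usual way. The Taylor polynomials of $B$ of order $\ell$ at the points of $\mathcal D$ are uniformly bounded on $\mathcal D$, hence so are $B',\ldots,B^{(\ell)}$. Since $f=B\overline F=-\overline F'$, Leibniz's rule puts $f$ in a fixed ball $\mathcal H^\beta_{\mathcal D}(L')$. For large $T$, Taylor's formula and Assumption~\ref{ass:K} then give
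$$\Big|\int K(z)f(x-hz)\,dz-f(x)\Big|\lesssim h^\beta\le r_T.$$
As $\overline F(x)\ge e^{-Cbx}$, we may take the ratio in \eqref{eq:expansion} to conclude that
$$\widehat B_T(x)=B(x)+\OP(r_T)$$
uniformly over $\mathcal B\cap\mathcal H^\beta_{\mathcal D}(L)$. This is the claim for large $T$. On a bounded range of $T$, the rate $r_T$ is bounded below and Lemma~\ref{lem:bounded} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The observation is a function of the uncensored data $(\zeta_u,\nu_u)_{u\in\mathcal T_T}$, whose law we denote by $\PP_B^T$. Let $B_0\equiv b$, with lifetime density $f_0(y)=be^{-by}$ and Malthus parameter $\lambda_0=(m-1)b$. For a finite tree $\tau$, the event $\{\mathcal T_T=\tau\}$ depends only on the marks of $\tau$. Hence
\begin{equation}\label{eq:likelihood}
\frac{d\PP_B^T}{d\PP_{B_0}^T}=\prod_{u\in\mathcal T_T}\frac{f(\zeta_u)}{f_0(\zeta_u)}.
\end{equation}

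\step{1} Take a smooth, compactly supported $\psi:\R\to[0,1]$ with $\psi(0)=1$, and set
$$B_1=b+\epsilon,\qquad\epsilon(y)=\alpha h^\beta\psi\big((y-x)/h\big),\qquad h=e^{-\lambda_0T/(2\beta+1)}.$$
For small $\alpha>0$, independent of $T$, both $B_0$ and $B_1$ lie in $\mathcal H^\beta_{\mathcal D}(L)$ and take values between $b$ and $b\min\{C,\frac m{m-1}\}$. They satisfy $\lambda\le\rho$ by \eqref{eq:ratio}, applied with this minimum in place of $C$. Also $\lambda_{B_1}\ge\lambda_0$ by \eqref{eq:bounds}.

\step{2} The lifetime density $f_1$ of $B_1$ satisfies $\log(f_0/f_1)(y)=\int_0^y\epsilon-\log(1+\epsilon(y)/b)$. Since $\zeta_u$ is independent of $\{u\in\mathcal T_T\}$, formula \eqref{eq:likelihood} and Fubini's theorem give the Kullback--Leibler divergence
$$\mathrm{KL}(\PP^T_{B_0},\PP^T_{B_1})=\E_{B_0}[N(T)]\int_0^\infty\Big(\frac\epsilon b-\log\Big(1+\frac\epsilon b\Big)\Big)f_0\lesssim e^{\lambda_0T}\int_0^\infty\epsilon^2\lesssim\alpha^2.$$
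By Pinsker's inequality, the total variation distance is at most $(\mathrm{KL}/2)^{1/2}$, hence at most $1/2$ for small $\alpha$. The two events $\{|\widetilde B_T-B_i(x)|\ge\alpha h^\beta/2\}$, $i=0,1$, cover the sample space. Their respective probabilities under $\PP^T_{B_i}$ thus add up to at least $1/2$. Since $e^{\lambda_{B_i}\beta T/(2\beta+1)}h^\beta\ge1$, the theorem follows with $c=\alpha/2$. \qed

\section{\textsc{Appendix}}

\begin{lem}\label{lem:bounded}
For every $T_0>0$, we have $\sup_{T\le T_0,\,B\in\mathcal B}\PP(|\widehat B_T(x)|\ge M)\to0$ as $M\to\infty$.
\end{lem}

\begin{proof}
Since $f\le Cf_0$, formula \eqref{eq:likelihood} gives, for $T\le T_0$ and every $n$,
$$\PP_B(|\widehat B_T(x)|\ge M)\le\PP_B(N(T_0)>n)+C^n\,\PP_{B_0}(|\widehat B_T(x)|\ge M).$$
By Lemma~\ref{lem:orth}, it is thus enough to treat $B_0$. By compactness, it then suffices to show that $T\mapsto\widehat B_T(x)$ is almost surely continuous at each fixed $T\in[0,T_0]$.

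Almost surely no cell dies at time $T$. If none has died before, the estimator vanishes near $T$. Otherwise its numerator and denominator are continuous at $T$, and we only need the denominator to be almost surely non-zero.

Fix one of the countably many values of the set $I=\Tin_T$, of $(\nu_u)_{u\in I}$ and of $I'=\{u\in I:\zeta_u\le x\}$. By \eqref{eq:lambdahat}, $1/\widehat\lambda_T$ is then an affine function $\Lambda$ of $(\zeta_u)_{u\in I}$, equal to $T>0$ at the origin. The denominator is
$$1-\frac1{\widehat m_T|I|}\sum_{u\in I'}e^{\zeta_u/\Lambda}.$$
This expression is real analytic on the convex open set $\{\Lambda>0\}\subset\R^I$, and is at least $1/2$ at the origin. Its zero set is therefore Lebesgue-null. As $(\zeta_u)_{u\in I}$ has a density, the proof is complete.
\end{proof}

\end{document}
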